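\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\SM}{S^{\chi}_{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\title{Kernel Thresholds for Incremental Input-to-State Stabilization of
Partially Unknown Fully Actuated Systems within Safe Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

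\begin{abstract}
Sangeerth, Ghosh and Jagtap recently obtained safe incremental
input-to-state stability ($\delta$-ISS), with no practical offset, for a
drift learned with the squared-exponential kernel. We ask which kernels
allow the offset to be removed. We answer this for fully actuated systems
of dimension $n\ge2$ whose drift lies in the reproducing kernel Hilbert
space of any mixture of squared-exponential kernels over length scales
$\ell$, with mixing measure $\sigma$. The feedback laws considered are
memoryless, bounded and uniformly continuous on compact sets of states,
locally Lipschitz in the state off a finite set, and let the external input
act in every direction. A time-invariant law can guarantee safe
$\delta$-ISS if and only if $\int\ell^{-2}d\sigma<\infty$. If the law and
its invariant set may depend on time, the exact condition is
$\int\ell^{-1}d\sigma<\infty$. For Mat\'ern kernels these conditions read
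$\nu>1$ and $\nu>1/2$. An explicit periodic law attains the second
threshold, although the model error need not be Lipschitz. Beyond that
threshold, a Baire-generic drift defeats every law in the class, even if
the drift is known exactly.
\end{abstract}

\section{Introduction}

An incrementally input-to-state stable ($\delta$-ISS) system forgets its
initial condition: two trajectories that receive the same input approach
each other~\cite{angeli,lohmiller}. A controller built on a learned model
can easily lose this property. The design in~\cite{practical} uses a
Gaussian process (GP) bound on the size of the model error, and its
incremental estimate contains a constant offset. Sangeerth, Ghosh and
Jagtap~\cite{source} removed the offset for fully actuated systems. They
map the safe set onto $\R^n$ and choose a gain that exceeds a multiple of
the Lipschitz constant of the model error. That constant comes from the
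posterior variance of the derivative of the GP, which is finite for their
squared-exponential kernel.

For rougher kernels, such as Mat\'ern kernels with $\nu\le1$, this variance
is infinite for every data set. The bound on the size of the error remains
valid, and so safety can still be enforced. It is then natural to ask
whether the offset must return. In other words, \emph{for which kernels
can feedback achieve safety and $\delta$-ISS with no offset?}

One might expect that the model error has to be Lipschitz. We show that
this is correct for time-invariant laws and incorrect for time-varying
ones. A function in a reproducing kernel Hilbert space (RKHS) has to spend
more of its norm to be steep along a curve than to be steep at a point. A
controller can exploit this by never letting the state rest. The converse
is harder. A time-varying law can move the state along any route, and a
single drift has to obstruct all of these routes.

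Several earlier lines of work use motion in related ways. Periodic feedback
overcomes obstructions to static stabilization~\cite{coron}. Dither narrows
the sector of a Lipschitz nonlinearity~\cite{zames}. For nonsmooth
nonlinearities, the dithered system follows its average up to an error of
the order of the period~\cite{iannelli}, which in our setting would again
be an offset. Inputs that induce contraction in smooth systems are designed
in~\cite{lee}. In the theory of rough differential equations, averaging
along trajectories is known to restore
uniqueness~\cite{champagnat,catellier}. The closest such result is due to
Colombo, Hess-Childs and Rowan~\cite{colombo}. They prove that multiscale
random fields with H\"older exponent above $1/2$ almost surely have
Lipschitz flows away from their zeros, and they give counterexamples below
$1/2$ in dimension at least four. The idea that sweeping across small
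scales lowers the required regularity belongs to these works. The theorem
of~\cite{colombo} rests on stochastic cancellation in an uncontrolled
field. Our results cover every member of an RKHS ball and every admissible
input, settle the endpoint, and include a converse over feedback laws.

We work in dimension $n\ge2$, with kernels that mix squared-exponential
kernels over length scales, and with the \emph{regular} feedback laws of
Definition~\ref{def:regular}. This class contains the law
of~\cite{source}. Let $I_j$ be the moment of order $-j$ of the mixing
measure. Our contributions are the following.
\begin{enumerate}[1)]
\item If $I_1<\infty$, an explicit periodic law gives safety and
exponential $\delta$-ISS with high probability. The Lipschitz constant
in~\cite{source} is replaced by an average along trajectories. The
invariant set moves, with an amplitude that can be arbitrarily small.
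\item If $I_1=\infty$, then for a residual set of drifts no regular law,
periodic or not, achieves safe $\delta$-ISS. No amount of data changes
this.
\item For time-invariant regular laws the exact condition is
$I_2<\infty$. If $I_2=\infty$, then for a residual set of drifts even a
time-varying regular law cannot give an exponential estimate on the fixed
invariant sets used in~\cite{source}.
\end{enumerate}

\textbf{Notations: }
We write $\|\cdot\|$ for the Euclidean norm and its operator norm,
$\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the
essential supremum. The closed ball of radius $R$ about the origin is
$\B_R$. The Jacobian of $f$ is $Df$, the identity matrix is $\Id$, and the
pseudoinverse of $g$ is $g^\dagger$. For $v\ne0$, $\Pi_v$ is the orthogonal
projection onto $v^\perp$. The classes $\mathcal K_\infty$ and
$\mathcal{KL}$ are the usual ones. A set is \emph{residual} if it contains
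a countable intersection of open dense sets. By Baire's theorem, a residual
subset of a Hilbert space meets every open ball.

\section{Incremental Input-to-State Stability}

Let $S\subset\R^n$ be open, and consider a closed-loop system
\begin{equation}\label{eq:cl}
\dot x=f(x)+P(t,x,\upsilon),\qquad x\in S,\quad t\ge0,
\end{equation}
with $f$ and $P$ continuous. An external input $\upsilon$ is
\emph{admissible} if it is measurable with values in
$W:=\B_{\bar\upsilon}$, where $\bar\upsilon>0$ is given. Carath\'eodory
solutions exist locally but need not be unique, so the definitions below
refer to all of them.

\begin{definition}[Safe tube]
A safe tube is a family $(A(t))_{t\ge0}$ of subsets of one compact set
$K_0\subset S$ such that $A(0)$ has nonempty interior and the following
holds. For every $t_0\ge0$ and every admissible input, each maximal
solution with $x(t_0)\in A(t_0)$ exists and satisfies $x(t)\in A(t)$ for
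all $t\ge t_0$.
\end{definition}

A compact forward invariant set with nonempty interior is a constant safe
tube.

\begin{definition}[$\delta$-ISS on a safe tube]
Let $\dd$ be a metric on $S$. System~\eqref{eq:cl} is $\delta$-ISS on a
safe tube if there are $\beta\in\mathcal{KL}$ and
$\gamma\in\mathcal K_\infty$ such that
\begin{equation}\label{eq:diss}
\dd(x(t),x'(t))\le\beta\big(\dd(x(t_0),x'(t_0)),t-t_0\big)
+\gamma(\|\upsilon-\upsilon'\|_\infty)
\end{equation}
for all $t\ge t_0\ge0$ and all solutions $x,x'$ that start in $A(t_0)$ at
time $t_0$ under admissible inputs $\upsilon,\upsilon'$.
\end{definition}

An \emph{offset} is a positive constant added to the right-hand side
of~\eqref{eq:diss}. It cannot be removed if two solutions in the tube have
the same input and fail to converge to each other.

\section{Problem Formulation}

\subsection{System and Data}

The plant is $\dot x=f(x)+g(x)u$ with $x\in\R^n$, $u\in\R^m$ and
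$m\ge n\ge2$. For a finite nonzero Borel measure $\sigma$ on $(0,\infty)$,
let
\begin{equation}\label{eq:kernel}
k(x):=\int G_\ell(x)\,\sigma(d\ell),\qquad
G_\ell(x):=\exp\Big(-\frac{\|x\|^2}{2\ell^2}\Big),\qquad
I_j=I_j(\sigma):=\int\ell^{-j}\sigma(d\ell).
\end{equation}
By Schoenberg's theorem~\cite{schoenberg}, the kernels $k(x-x')$ are
exactly the nonzero continuous radial kernels that vanish at infinity and
are positive definite in every dimension. Let $\HH$ be the space of vector
fields on $\R^n$ whose components lie in the RKHS of $k$, with
$\|f\|_\HH^2:=\sum_i\|f_i\|_k^2$. Its elements are continuous and satisfy
$\|f\|_\infty\le\sqrt{I_0}\,\|f\|_\HH$.

\begin{assumption}\label{ass:system}
The drift satisfies $\|f\|_\HH\le B$ for a known $B>0$. The matrix $g$ is
known, and is $C^2$ with full row rank on a neighbourhood of $\bar S$.
Samples $f(x^{(i)})+\text{noise}$ are available at fixed points
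$x^{(1)},\dots,x^{(N)}\in\bar S$, with independent
$\mathcal N(0,s_f^2\Id)$ noise and known $s_f>0$.
\end{assumption}

In contrast to~\cite{source}, we do not assume that $f$ is differentiable.

\subsection{Safe Set}

We adopt the geometric setting of~\cite{source}.

\begin{assumption}\label{ass:safe}
The safe set $S=\{h>0\}$ is bounded, $h$ is $C^2$, and some $x_c\in S$
satisfies $h(x)>\nabla h(x)^\top(x-x_c)$ for all $x\in S$.
\end{assumption}

By~\cite[Lemma~5.1]{source}, the $C^2$ map $\chi(x):=(x-x_c)/h(x)$ is then
a diffeomorphism from $S$ onto $\R^n$. We put
\[
\psi:=\chi^{-1},\qquad J:=D\chi,\qquad \SM:=\psi(\B_M),\qquad
\dd(x,x'):=\|\chi(x)-\chi(x')\|.
\]
On each compact subset of $S$, the metric $\dd$ and the Euclidean distance
are within constant factors of each other.

\subsection{Problem Statement}

A feedback law $u=p(t,x,\upsilon)$ produces~\eqref{eq:cl} with $P=gp$.

\begin{definition}[Regular feedback]\label{def:regular}
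The law $p$ is regular if there is a finite set $Z\subset S$ such that, for
every compact $K\subset S$:
\begin{enumerate}[label=(R\arabic*)]
\item $P$ is bounded and uniformly continuous on
$[0,\infty)\times K\times W$;
\item if $K\cap Z=\emptyset$, then $P$ is Lipschitz in $x\in K$, uniformly
in its other arguments;
\item there is $c>0$ with $P(t,x,0)+\B_c\subset P(t,x,W)$ for all $t\ge0$
and $x\in K$.
\end{enumerate}
\end{definition}

The set $Z$ lets the law contain a GP posterior mean, which is smooth
except possibly at the data points. Condition (R3) says that the external
input can move the state in every direction. The law of~\cite{source} is
regular for every kernel~\eqref{eq:kernel}.

Write $F(t,x):=f(x)+P(t,x,0)$. By (R3) and Filippov's measurable selection
lemma~\cite{filippov},
\begin{equation}\label{eq:steer}
\text{a $C^1$ path in $K$ with $\|\dot x-F(t,x)\|\le c$
solves~\eqref{eq:cl} for some admissible input.}
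\end{equation}

\begin{problem}\label{prob}
Let $M>0$ and $\epsilon\in(0,1)$. From the data, construct a regular
feedback law with the following guarantee. For every $f$ with
$\|f\|_\HH\le B$, with probability at least $(1-\epsilon)^n$, the closed
loop is $\delta$-ISS on a safe tube that satisfies $\SM\subset A(t)$ for
all $t$.
\end{problem}

We determine the kernels for which this problem has a solution.

\section{Gaussian Process Model}

\subsection{Bounds on the Size of the Model Error}

Model each component of $f$ by a zero-mean GP with kernel $k$. Let $\mu$ be
the posterior mean, $s_N$ the posterior standard deviation, $\mathbf K$ the
Gram matrix, and $e:=f-\mu$ the model error. The field $\mu$ is a finite
combination of translates of $k$, so
\[
\|e\|_\HH\le\eta:=B+\|\mu\|_\HH
\]
is a computable bound. The next result does not require a smooth kernel.

\begin{proposition}[{\cite[Theorem~3.11]{abbasi},
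\cite[Proposition~4.3]{source}}]\label{prop:gp}
With probability at least $(1-\epsilon)^n$,
\begin{equation}\label{eq:event}
\max_{\bar S}\|e\|\le\bar e:=\sqrt n\,
\Big(B+\sqrt{\ln\det(\Id+s_f^{-2}\mathbf K)+2\ln(1/\epsilon)}\Big)
\max_{\bar S}s_N .
\end{equation}
\end{proposition}

\subsection{Averaged Lipschitz Bound on the Model Error}

For small $\varsigma>0$, let $\sigma_\varsigma$ be the restriction of
$\sigma$ to $[\varsigma,\infty)$, and let $k_\varsigma$ and
$\HH_\varsigma$ be the corresponding kernel and space. All derivatives of
$k_\varsigma$ are bounded. By the reproducing property for
derivatives~\cite{zhou}, the same is true of every element of
$\HH_\varsigma$.

\begin{lemma}\label{lem:approx}
We have $\HH_\varsigma\subset\HH$ and
$\|\cdot\|_\HH\le\|\cdot\|_{\HH_\varsigma}$. Every $\phi\in\HH$ is the
limit as $\varsigma\to0$, uniformly and in $\HH$, of fields
$\phi_\varsigma\in\HH_\varsigma$ with
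$\|\phi_\varsigma\|_{\HH_\varsigma}\le\|\phi\|_\HH$.
\end{lemma}

\begin{proof}
The RKHS of a sum of two kernels is the sum of their spaces, and the
squared norm is the minimum, over all decompositions, of the sum of the two
squared norms~\cite{aronszajn}. Apply this to
$k=k_\varsigma+(k-k_\varsigma)$. It gives the inclusion, and a field
$\phi_\varsigma$ with the stated norm bound and
$\|\phi-\phi_\varsigma\|_\infty\le\sigma((0,\varsigma))^{1/2}\|\phi\|_\HH$.
Hence $\phi_\varsigma\to\phi$ uniformly and weakly in $\HH$. The norm bound
makes the convergence strong.
\end{proof}

The following trace inequality explains why $I_1$ appears. For Mat\'ern
kernels it is a form of the Sobolev trace theorem on curves~\cite{adams}.

\begin{lemma}\label{lem:trace}
Let $T$ be a compact interval, let $\underline v>0$, and let
$x:T\to\R^n$ be continuous with $\|x(t)-x(s)\|\ge\underline v|t-s|$. Then
every $\phi\in\HH_\varsigma$ satisfies
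\[
\int_T\|D\phi(x(t))\|_F^2\,dt\le
\frac{4I_1(\sigma_\varsigma)}{\underline v}\,\|\phi\|_{\HH_\varsigma}^2 .
\]
\end{lemma}

\begin{proof}
We have $\nabla^2G_\ell(x)=\ell^{-2}(\ell^{-2}xx^\top-\Id)G_\ell(x)$. Since
$\max(1,s-1)\le\exp(3s/10)$ for $s\ge0$,
\begin{equation}\label{eq:hess}
\|\nabla^2G_\ell(x)\|\le\ell^{-2}\exp\big(-\|x\|^2/(5\ell^2)\big).
\end{equation}
Let $b\in L^2(T;\R^n)$. On the scalar RKHS of $k_\varsigma$, the functional
$\varphi\mapsto\int_Tb(t)^\top\nabla\varphi(x(t))\,dt$ has squared norm
\[
-\iint b(t)^\top\nabla^2k_\varsigma(x(t)-x(s))\,b(s)\,ds\,dt
\le\|b\|_{L^2}^2\int\frac{\sqrt{5\pi}}{\underline v\,\ell}\,
\sigma_\varsigma(d\ell),
\]
by~\eqref{eq:hess} and Young's convolution inequality. Take the supremum
over $\|b\|_{L^2}\le1$, use $\sqrt{5\pi}<4$, and sum over the components of
$\phi$.
\end{proof}

Fix an amplitude $a>0$, and put $R:=M+a$ and $K_a:=\psi(\B_{R+a})$. Let
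$L_J$ and $L_\psi$ be the maxima of $\|J\|$ and $\|J^{-1}\|$ on $K_a$. Let
$L_\chi$ be a Lipschitz constant of $\chi$ on $K_a$, and $H_J$ a Lipschitz
constant of $J\circ\psi$ on $\B_{R+a}$. When $I_1<\infty$, define
\begin{equation}\label{eq:Le}
\hat L_e:=2\eta\sqrt{I_1L_\chi/a}.
\end{equation}

\begin{lemma}\label{lem:avg}
Let $I_1<\infty$, let $T$ be a compact interval of length $\tau>0$, and let
$z,z':T\to\B_{R+a}$ be continuous. Suppose that, for every
$\theta\in[0,1]$, the path $z_\theta:=\theta z+(1-\theta)z'$ satisfies
$\|z_\theta(t)-z_\theta(s)\|\ge(a/\tau)|t-s|$. Put
\[
Q:=\frac{\|e(\psi(z))-e(\psi(z'))\|}{\|z-z'\|},
\]
with $Q:=0$ where $z=z'$. Then $\int_TQ\,dt\le L_\psi\hat L_e\tau$.

On the event~\eqref{eq:event}, and for any
$0<\ell_0\le\operatorname{dist}(K_a,\partial S)$, the same bound holds with
\begin{equation}\label{eq:Le2}
\hat L_e:=\frac{n\bar e}{\ell_0}+2\eta\sqrt{\tilde IL_\chi/a},\qquad
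\tilde I:=2^{(n+5)/2}\int\min\Big(1,\frac{\ell_0}{\ell}\Big)^4\,
\frac{\sigma(d\ell)}{\ell}.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

The second bound records the benefit of learning. If $\bar e\to0$ while
$\eta$ stays bounded, then~\eqref{eq:Le2} with $\ell_0=\sqrt{\bar e}$ tends
to zero, even though the Lipschitz constant of $e$ may remain infinite.

\section{Main Result}

\begin{theorem}\label{thm:main}
Let $n\ge2$, let $k$ be given by~\eqref{eq:kernel}, and let
Assumptions~\ref{ass:system} and~\ref{ass:safe} hold. For every
$B,M,\bar\upsilon>0$, every $\epsilon\in(0,1)$, and every choice of
sampling points:
\begin{enumerate}[(i)]
\item Problem~\ref{prob} has a solution if and only if $I_1<\infty$. In
that case the law can be taken $C^1$ and periodic in time.
\item Problem~\ref{prob} has a time-invariant solution if and only if
$I_2<\infty$.
\end{enumerate}
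\end{theorem}

Sufficiency is proved in Section~\ref{sec:design}. Necessity follows from
Theorems~\ref{thm:no1} and~\ref{thm:no2}, because a residual set contains a
drift with $\|f\|_\HH\le B$, and for that drift every law in the relevant
class fails.

\subsection{A Periodic Feedback Law}\label{sec:design}

Let $r(t):=a[\cos\omega t,\sin\omega t,0,\dots,0]^\top$, and consider
\begin{equation}\label{eq:ctrl}
u=g(x)^\dagger\Big[J(x)^{-1}\Big(\dot r(t)-\lambda\big(\chi(x)-r(t)\big)
+\upsilon\Big)-\mu(x)\Big].
\end{equation}
For $a=0$ this is the law of~\cite{source} without its damping term. If
$I_1<\infty$, then $k$ and $\mu$ are $C^1$, since
$\|\nabla G_\ell\|\le1/\ell$. The law~\eqref{eq:ctrl} is therefore $C^1$
and regular.

\begin{theorem}\label{thm:design}
In the setting of Theorem~\ref{thm:main}, let $I_1<\infty$ and $a>0$. Let
$\hat L_e$ be given by~\eqref{eq:Le} or~\eqref{eq:Le2}, and choose
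$\lambda$ and then $\omega$ so that
\begin{equation}\label{eq:gains}
\lambda R>\bar\upsilon+L_J\bar e,\qquad
\kappa:=\lambda-H_J\bar e-L_JL_\psi\hat L_e>0,\qquad
a\omega\ge2\pi\lambda R.
\end{equation}
With probability at least $(1-\epsilon)^n$, the sets
$A(t):=\psi(r(t)+\B_R)$ form a safe tube under~\eqref{eq:ctrl}, with
$\SM\subset A(t)\subset S^\chi_{M+2a}$, and all solutions in this tube
satisfy
\begin{equation}\label{eq:estimate}
\dd(x(t),x'(t))\le\exp\Big(\frac a{2R}\Big)
\Big(\exp(-\kappa(t-t_0))\,\dd(x(t_0),x'(t_0))
+\frac{\|\upsilon-\upsilon'\|_\infty}{\kappa}\Big).
\end{equation}
In particular, solutions in the tube are unique forward in time.
\end{theorem}

\begin{proof}
We work on the event~\eqref{eq:event}. The inclusions follow from
$\|r\|=a$. With $z:=\chi(x)$, $y:=z-r$ and $\Xi:=(Je)\circ\psi$, the closed
loop is
\[
\dot y=-\lambda y+\upsilon+\Xi(y+r).
\]
The map $\Xi$ is continuous, and $\|\Xi\|\le L_J\bar e$ on $\B_{R+a}$. By
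the first condition in~\eqref{eq:gains}, $y^\top\dot y<0$ on a
neighbourhood of the sphere $\|y\|=R$, for all times and inputs. Thus no
solution leaves $\{\|y\|\le R\}$, and every solution starting there exists
for all later times. This proves that $(A(t))$ is a safe tube. Inside it,
\[
\|\dot y\|\le2\lambda R\le a\omega/\pi .
\]

Now take two solutions in the tube, and let $\tau:=\pi/\omega$. For
$|t-s|\le\tau$,
\[
\|r(t)-r(s)\|=2a\sin\frac{\omega|t-s|}{2}\ge\frac{2a\omega}{\pi}|t-s|.
\]
Since $z_\theta=r+\theta y+(1-\theta)y'$, it follows that
$\|z_\theta(t)-z_\theta(s)\|\ge(a/\tau)|t-s|$. Lemma~\ref{lem:avg}
therefore applies on every interval of length $\tau$ in $[t_0,\infty)$.
Covering $[s,t]$ by consecutive intervals of this length gives
\begin{equation}\label{eq:intQ}
\int_s^tL_JQ\le L_JL_\psi\hat L_e\,(t-s+\tau)
\le L_JL_\psi\hat L_e\,(t-s)+\frac a{2R},
\end{equation}
where we used $L_JL_\psi\hat L_e\tau\le\lambda\pi/\omega\le a/(2R)$.

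Let $\Delta:=z-z'$. As in~\cite{source}, write
\[
\Xi(z)-\Xi(z')=J(x)\big(e(x)-e(x')\big)+\big(J(x)-J(x')\big)e(x').
\]
Then, almost everywhere,
\[
\frac{d}{dt}\|\Delta\|\le\big(-\lambda+H_J\bar e+L_JQ\big)\|\Delta\|
+\|\upsilon-\upsilon'\|.
\]
By~\eqref{eq:intQ}, the integral of the bracket over $[s,t]$ is at most
$-\kappa(t-s)+a/(2R)$. Gr\"onwall's inequality gives~\eqref{eq:estimate}.
\end{proof}

If $I_2<\infty$, no motion is needed. Indeed,
$2(k(0)-k(x))\le I_2\|x\|^2$, so $e$ is Lipschitz with constant
$\eta\sqrt{I_2}$ and $Q\le L_\psi\eta\sqrt{I_2}$ pointwise. Take $a=0$, and
impose the first two conditions of~\eqref{eq:gains} with $\eta\sqrt{I_2}$
in place of $\hat L_e$. The invariance and Gr\"onwall steps above then
give~\eqref{eq:estimate} on the fixed set $\SM$. This is essentially the
argument of~\cite{source}, and it proves sufficiency in
Theorem~\ref{thm:main}(ii).

\subsection{The Limit of Time-Varying Feedback}

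When $I_1=\infty$, a field of arbitrarily small norm can repel trajectories
from a whole line segment at unit rate.

\begin{lemma}\label{lem:ridge}
Let $I_1=\infty$, $q\in\R^n$, $\|v\|=1$ and $s_0>0$. There are fields
$\phi_\varsigma\in\HH_\varsigma$ with $\|D\phi_\varsigma\|_\infty\le2$ such
that, as $\varsigma\to0$,
\[
\|\phi_\varsigma\|_\HH\to0,\qquad
D\phi_\varsigma(x)\to
\begin{cases}
\Pi_v,& x=q+sv,\ |s|<s_0,\\
0,& x\notin q+\R v.
\end{cases}
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:ridge}.
\end{proof}

We shall place such fields along a finite network of segments, and use the
external input to keep one trajectory on the network. An \emph{edge} of
duration $\tau>0$ is a path $x(t)=q+tv$, $t\in[0,\tau]$, with $v\ne0$. It
is \emph{rational} if $q$, $v$ and $\tau$ are rational.

\begin{definition}\label{def:repel}
Let $\mathcal E$ be a finite set of edges of the same duration $\tau$, and
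let $j\in\N$. A field $f$ is $(\mathcal E,j)$-repelling if there is
$\rho\in(0,1/j)$ with the following property. For every edge $x(t)=q+tv$ in
$\mathcal E$, every absolutely continuous $\xi:[0,\tau]\to\R^n$ with
\begin{gather}
\|\xi(0)\|\ge\rho,\qquad\|\Pi_v\xi(0)\|\ge\|\xi(0)\|/j,\label{eq:start}\\
\|\dot\xi-f(x+\xi)+f(x)\|\le j\|\xi\|\quad
\text{for almost every $t$ with }\|\xi(t)\|\le1/j\label{eq:incl}
\end{gather}
satisfies $\|\xi(\tau)\|\ge\rho$.
\end{definition}

This property does not refer to any particular feedback law, which is what
allows one drift to obstruct all of them.

\begin{lemma}\label{lem:repel}
If $I_1=\infty$, then for all $\mathcal E$ and $j$ the
$(\mathcal E,j)$-repelling fields contain an open dense subset of $\HH$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:repel}.
\end{proof}

\begin{theorem}\label{thm:no1}
Let $n\ge2$ and $I_1=\infty$. There is a residual set
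$\mathcal G_1\subset\HH$ with the following property. For every
$f\in\mathcal G_1$, every regular feedback law, and every safe tube, there
are two solutions that start in $A(0)$, have the same admissible input, and
satisfy
\[
\limsup_{t\to\infty}\|x(t)-x'(t)\|>0.
\]
\end{theorem}

\begin{proof}
Let $\mathcal G_1$ consist of the fields that are
$(\mathcal E,j)$-repelling for every $j$ and every finite set $\mathcal E$
of rational edges of a common duration. There are countably many such
pairs, so $\mathcal G_1$ is residual by Lemma~\ref{lem:repel}. Fix
$f\in\mathcal G_1$, a regular law with exceptional set $Z$, and a safe tube
in $K_0$. Let $K\subset S$ be a compact neighbourhood of $K_0$, and let $c$
be given by (R3).

We first construct the network. The values of $F$ on $[0,\infty)\times K$
lie in finitely many balls of radius $c/4$. Since $n\ge2$, we can choose in
each ball $|Z|+2$ nonzero rational vectors, no two of them parallel. Let
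$\mathcal V$ be the finite set of all chosen vectors. By (R1), there is a
rational $\tau>0$ such that
\begin{equation}\label{eq:tau}
q+sv\in K,\qquad\|F(t+s,q+sv)-F(t,q)\|\le c/2
\end{equation}
for all $t\ge0$, $q\in K_0$, $v\in\mathcal V$ and $s\in[0,\tau]$.

Choose a rational point $q_0\notin Z$ in the interior of $A(0)$. Let
$\mathcal Q$ be the set of points of $K_0\setminus Z$ that differ from
$q_0$ by an integer combination of the vectors $\tau v$, $v\in\mathcal V$.
These vectors have a common denominator, so $\mathcal Q$ is finite. Let
$\mathcal E$ consist of the edges of duration $\tau$ that start in
$\mathcal Q$, have velocity in $\mathcal V$, and miss $Z$. Take $j$ so
large that:
\begin{enumerate}[(a)]
\item the closed $1/j$-neighbourhood of the union of these edges lies in
$S\setminus Z$, and $P$ is $j$-Lipschitz in $x$ on it;
\item $\max(\|\Pi_v\xi\|,\|\Pi_{v'}\xi\|)\ge\|\xi\|/j$ for all $\xi\in\R^n$
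and all nonparallel $v,v'\in\mathcal V$;
\item $q_0+\B_{1/j}\subset A(0)$.
\end{enumerate}
Let $\rho$ be given by Definition~\ref{def:repel}.

We now construct the input and the two solutions, one interval of length
$\tau$ at a time. Write $\xi:=x'-x$, and start with $x(0)=q_0$ and
$\|\xi(0)\|=\rho$. Suppose that at time $i\tau$ both states lie in
$A(i\tau)$, that $q:=x(i\tau)\in\mathcal Q$, and that
$\|\xi(i\tau)\|\ge\rho$.

There are $|Z|+2$ pairwise nonparallel vectors of $\mathcal V$ within $c/2$
of $F(i\tau,q)$. The corresponding edges from $q$ meet only at $q\notin Z$,
so at least two of them miss $Z$. By (b), one of these two has a velocity
$v$ with $\|\Pi_v\xi(i\tau)\|\ge\|\xi(i\tau)\|/j$.
By~\eqref{eq:tau} and~\eqref{eq:steer}, some admissible input makes
$x(i\tau+s):=q+sv$, $s\in[0,\tau]$, a solution. Continue $x'$ as any
solution under this same input.

Both solutions stay in the tube, so $x((i+1)\tau)\in\mathcal Q$. By (a),
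the function $\xi(i\tau+\cdot)$ satisfies~\eqref{eq:incl}. Hence
$\|\xi((i+1)\tau)\|\ge\rho$, which completes the induction.
\end{proof}

\subsection{The Limit of Time-Invariant Feedback}

The next theorem shows that, when $I_2=\infty$, the time dependence in
Theorem~\ref{thm:design} cannot be removed from the law, and the tube
cannot be replaced by $\SM$.

\begin{theorem}\label{thm:no2}
Let Assumption~\ref{ass:safe} hold and let $I_2=\infty$. There is a
residual set $\mathcal G_2\subset\HH$ such that, for every
$f\in\mathcal G_2$:
\begin{enumerate}[(i)]
\item no time-invariant regular law makes the closed loop $\delta$-ISS on a
safe tube;
\item no regular law makes the closed loop $\delta$-ISS on a constant safe
tube $A(t)\equiv\SM$, $M>0$, with $\beta(s,0)\le Cs$ for a constant $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal G_2$ consist of the fields $f$ such that, for every
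$q\in\Q^n$ and every integer $j\ge3$, there is $\rho\in(0,j^{-2})$ with
\begin{equation}\label{eq:shell}
\xi^\top\big(f(q+\xi)-f(q)\big)\ge j\|\xi\|^2
\qquad\text{whenever }\rho\le\|\xi\|\le j\rho.
\end{equation}
To see that this set is residual, fix $q$ and $j$. The field
$\phi_\varsigma:=-\nabla k_\varsigma(\cdot-q)/I_2(\sigma_\varsigma)$
satisfies $D\phi_\varsigma(q)=\Id$ and
$\|\phi_\varsigma\|^2_{\HH_\varsigma}=n/I_2(\sigma_\varsigma)\to0$. For a
smooth $f_0\in\HH$, the field
\[
\tilde f:=f_0+\big(j+2+\|Df_0(q)\|\big)\phi_\varsigma
\]
satisfies~\eqref{eq:shell} with right-hand side $(j+1)\|\xi\|^2$, once
$\rho$ is small enough. Every $f$ with $\|f-\tilde f\|_\infty\le\rho/2$
then satisfies~\eqref{eq:shell}. Smooth fields are dense by
Lemma~\ref{lem:approx}, so the condition for $(q,j)$ holds on an open dense
set.

Now let $f\in\mathcal G_2$, and let $q\in S\setminus Z$ be rational. Let
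$L$ be a Lipschitz constant of $P$ in $x$ near $q$. Suppose that an input
holds one solution at $q$, and let $q+\xi$ be another solution under that
input. For all large $j$, \eqref{eq:shell} gives
\begin{equation}\label{eq:grow}
\frac d{dt}\|\xi\|\ge(j-L)\|\xi\|>0
\qquad\text{almost everywhere on }\{\rho\le\|\xi\|\le j\rho\}.
\end{equation}
In each part, it remains to find such a point $q$ inside the tube.

(i) Suppose that~\eqref{eq:diss} holds on a safe tube in $K_0$. Let
$K\subset S$ be a compact neighbourhood of $K_0$, with constant $c$
from (R3). Let $x$ solve $\dot x=F(x)$ from an interior point of $A(0)$.
For small $s>0$, the shift $x(\cdot+s)$ is also a solution starting in
$A(0)$. Therefore
\[
\int_t^{t+s}F(x(t'))\,dt'=x(t+s)-x(t)\to0\qquad\text{as }t\to\infty.
\]
Since $F\circ x$ is uniformly continuous and $s$ is arbitrarily small,
$F(x(t))\to0$. Thus $x$ has a limit point $q_*\in K_0$ with $F(q_*)=0$.

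Choose a closed ball $U\subset K$ about $q_*$, of radius at most $c/4$, on
which $\|F\|\le c/2$. Choose $t_1$ with $x(t_1)\in U$.
By~\eqref{eq:steer}, every point of $U$ can be reached from $x(t_1)$ along
a straight line in unit time, so $U\subset A(t_1+1)$. Again
by~\eqref{eq:steer}, a solution can be held forever at a rational interior
point $q$ of $U\setminus Z$. For large $j$, start a second solution at
distance $j\rho<1/j$ from $q$ at time $t_1+1$. By~\eqref{eq:grow}, its
distance from $q$ never falls below $\rho$. This
contradicts~\eqref{eq:diss}.

(ii) Invariance of $\SM$ implies $z^\top J(\psi(z))F(0,\psi(z))\le0$ for
$\|z\|=M$. By Brouwer's theorem, $F(0,\cdot)$ has a zero in $\SM$. Let $c$
be given by (R3) for $K=\SM$. By continuity, there are a rational interior
point $q$ of $\SM\setminus Z$ and a time $\tau>0$ with $\|F(t,q)\|\le c$ on
$[0,\tau]$. Hold one solution at $q$ on this interval, and start another at
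distance $2\rho$. By~\eqref{eq:grow}, at some time in $[0,\tau]$ their
distance has grown by a factor of at least $\min(j/2,\exp((j-L)\tau))$.
Since $j$ is arbitrarily large, no constant $C$ is possible.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Case Studies}

The examples below are analytical. Both moments can be read off from the
radial profile $k_{\rm rad}$ of $k$. By Tonelli's theorem and monotone
convergence,
\begin{equation}\label{eq:profile}
I_1=\sqrt{\frac2\pi}\int_0^\infty
\frac{k_{\rm rad}(0)-k_{\rm rad}(s)}{s^2}\,ds,\qquad
I_2=\lim_{s\to0}\frac{2\big(k_{\rm rad}(0)-k_{\rm rad}(s)\big)}{s^2}.
\end{equation}
Table~\ref{tab} lists the outcome for standard kernels.

\begin{table}[h]
\centering
\caption{Parameters for which Problem~\ref{prob} has a solution, $n\ge2$.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Kernel & Time-invariant regular law & Any regular law\\
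\midrule
Squared-exponential, rational quadratic & always & always\\
Mat\'ern, smoothness $\nu$ & $\nu>1$ & $\nu>1/2$\\
$\exp(-\|x\|^\alpha)$, $0<\alpha\le2$ & $\alpha=2$ & $\alpha>1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Mat\'ern Kernels}

For the Mat\'ern kernel with unit amplitude and length scale $l$, the
measure $\sigma$ is the law of $l\sqrt{Y/\nu}$, where $Y$ has the gamma
distribution with shape $\nu$ and unit scale. Hence
\[
I_1=\frac{\sqrt\nu\,\Gamma(\nu-1/2)}{l\,\Gamma(\nu)}\quad(\nu>1/2),\qquad
I_2=\frac{\nu}{(\nu-1)l^2}\quad(\nu>1),
\]
and each is infinite outside the stated range. In particular, the
exponential kernel $\nu=1/2$ is on the impossible side. The RKHS is the
Sobolev space $H^s(\R^n)$ with $s=\nu+n/2$~\cite{wendland}, so the two
thresholds are $s>(n+2)/2$ and $s>(n+1)/2$. Time variation thus saves
exactly half a derivative.

For $1/2<\nu<5/2$, we have $\tilde I=O(\ell_0^{2\nu-1})$
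in~\eqref{eq:Le2}. If $\eta$ stays bounded as $\bar e\to0$, the choice
$\ell_0=\bar e^{\,2/(2\nu+1)}$ gives
$\hat L_e=O(\bar e^{\,(2\nu-1)/(2\nu+1)})$.

\subsection{Squared-Exponential Kernel with a Short Length Scale}

Motion can also help for the kernel used in~\cite{source}. Let $k=G_\ell$,
and suppose that only the prior bound is available, so that $\mu=0$ and we
may take $\eta=\bar e=B$. The drift
$f=-(B\ell/\sqrt n)\nabla G_\ell(\cdot-x_c)$ has norm $B$ and vanishes at
$x_c$. The law of~\cite{source} is
$gu=J^{-1}(\upsilon-\lambda\chi)-\mu-\lambda_dJ^\top\chi$. With
$\upsilon=0$, it gives the closed-loop Jacobian
\[
\Big(\frac{B}{\sqrt n\,\ell}-\lambda-\frac{\lambda_d}{h(x_c)^2}\Big)\Id
\]
at the equilibrium $x_c$. Its gains must therefore be of order at least
$\ell^{-1}$ as $\ell\to0$. For~\eqref{eq:ctrl} with fixed $a$, we have
$I_1=1/\ell$, so~\eqref{eq:gains} can be met with $\lambda$, $\omega$ and
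the control amplitude on the tube all of order $\ell^{-1/2}$.

\section{Conclusion}

For fully actuated systems of dimension at least two, kernels of the
form~\eqref{eq:kernel}, and regular feedback laws, two moments of the
kernel decide whether the practical offset can be removed. Time-invariant
laws succeed exactly when $I_2<\infty$, and time-varying laws exactly when
$I_1<\infty$. A small circular motion of the reference already covers every
kernel that any regular law can handle. The impossibility results make no
claim about discontinuous, dynamic or noise-driven controllers, or about
laws that violate (R3).

\appendix

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

First let $e\in\HH_\varsigma$ with $\|e\|_{\HH_\varsigma}\le\eta$. The ball
$\B_{R+a}$ is convex, so
\[
Q(t)\le L_\psi\int_0^1\|De(\psi(z_\theta(t)))\|\,d\theta .
\]
Each path $\psi\circ z_\theta$ satisfies the hypothesis of
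Lemma~\ref{lem:trace} with $\underline v=a/(\tau L_\chi)$. By the
Cauchy--Schwarz inequality,
\[
\int_TQ\,dt\le L_\psi\sqrt\tau\,
\Big(\frac{4I_1\tau L_\chi\eta^2}{a}\Big)^{1/2}=L_\psi\hat L_e\tau .
\]
For general $e\in\HH$, apply this to the approximations of
Lemma~\ref{lem:approx}, keeping $z$ and $z'$ fixed, and use Fatou's lemma.
This proves the first bound.

For the second bound, let $e_0(x)$ be the mean of $e$ over
$x+\B_{\ell_0}$. For $x\in K_a$ this ball lies in $\bar S$, and the
divergence theorem gives $\|De_0(x)\|\le n\bar e/\ell_0$. Thus $e_0$
contributes at most $L_\psi n\bar e/\ell_0$ to $Q$.

To treat $e-e_0$, we use the standard spectral description of the RKHS. If
$e(x)=\int\exp(\mathrm i\zeta^\top x)\hat e(\zeta)\,d\zeta$, then
\[
\|e\|_\HH^2=\int\frac{\|\hat e(\zeta)\|^2}{w_\sigma(\zeta)}\,d\zeta,\qquad
w_\sigma(\zeta):=(2\pi)^{-n/2}\int\ell^n\exp(-\ell^2\|\zeta\|^2/2)\,
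\sigma(d\ell).
\]
Passing from $e$ to $e-e_0$ multiplies $\hat e$ by the mean $b(\zeta)$ of
$1-\cos(\zeta^\top x)$ over $\B_{\ell_0}$. We have
$0\le b(\zeta)\le\min(2,\ell_0^2\|\zeta\|^2/2)$. Since
$s^2\exp(-s/4)\le16$ for $s\ge0$,
\[
b(\zeta)^2\exp(-\ell^2\|\zeta\|^2/4)\le4\min(1,\ell_0/\ell)^4 .
\]
Let $\tilde\sigma$ be the image of the measure
$2^{2+n/2}\min(1,\ell_0/\ell)^4\sigma(d\ell)$ under
$\ell\mapsto\ell/\sqrt2$. Then $b^2w_\sigma\le w_{\tilde\sigma}$, so
$e-e_0$ has norm at most $\eta$ in the space defined by $\tilde\sigma$.
Moreover $I_1(\tilde\sigma)=\tilde I$. The first bound, applied to $e-e_0$
and $\tilde\sigma$, gives the remaining term of~\eqref{eq:Le2}. \qed

\section{Proof of Lemma~\ref{lem:ridge}}\label{app:ridge}

Write $I:=I_1(\sigma_\varsigma)$. This number is finite and tends to
infinity as $\varsigma\to0$. Define
\[
\phi_\varsigma(x):=-\frac1{\sqrt{2\pi}\,I}\int_{-s_0}^{s_0}
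\Pi_v\nabla k_\varsigma(x-q-sv)\,ds .
\]
This field represents, in $\HH_\varsigma$, the functional
\[
\phi\mapsto\frac1{\sqrt{2\pi}\,I}\int_{-s_0}^{s_0}
\operatorname{tr}\big(\Pi_vD\phi(q+sv)\big)\,ds .
\]
By Lemma~\ref{lem:trace} with $\underline v=1$, the functional has norm at
most $2\sqrt{ns_0/(\pi I)}$. Hence $\|\phi_\varsigma\|_\HH\to0$.

Differentiating, we obtain
\[
D\phi_\varsigma(x)=\int E_\ell(x)\,\frac{\sigma_\varsigma(d\ell)}{\ell I},
\qquad
E_\ell(x):=-\frac{\ell}{\sqrt{2\pi}}\int_{-s_0}^{s_0}
\Pi_v\nabla^2G_\ell(x-q-sv)\,ds .
\]
The measure $\sigma_\varsigma(d\ell)/(\ell I)$ has total mass one. It
concentrates at $\ell=0$ as $\varsigma\to0$, because it gives mass at most
$I_0/(\ell_1I)$ to $[\ell_1,\infty)$. So it suffices to bound $E_\ell$ and
find its limit as $\ell\to0$. By~\eqref{eq:hess},
\[
\|E_\ell(x)\|\le\sqrt{5/2}\,
\exp\big(-\operatorname{dist}(x,q+\R v)^2/(5\ell^2)\big).
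\]
This gives the uniform bound and the limit off the line. If $x=q+s_1v$ with
$|s_1|<s_0$, then $\Pi_vv=0$ yields
\[
E_\ell(x)=\frac{\Pi_v}{\sqrt{2\pi}\,\ell}\int_{-s_0}^{s_0}
\exp\Big(-\frac{(s-s_1)^2}{2\ell^2}\Big)ds\longrightarrow\Pi_v ,
\]
which is the limit on the segment. \qed

\section{Proof of Lemma~\ref{lem:repel}}\label{app:repel}

Fix $f_0\in\bigcup_\varsigma\HH_\varsigma$. By Lemma~\ref{lem:approx}, it
suffices to find a field $\tilde f$, arbitrarily close to $f_0$ in $\HH$,
that has a neighbourhood of $(\mathcal E,j)$-repelling fields. Put
$b:=j+\|Df_0\|_\infty$. Choose $\Lambda$ with
$\exp((\Lambda-5jb)\tau)\ge6j$, and let $C:=\exp(2(\Lambda+b)\tau+1)$.

\emph{Step 1: a linear system.} Let $\Pi=\Pi_v$, and suppose that
\[
\dot\zeta=(\Lambda\Pi+E(t))\zeta,\qquad\|E(t)\|\le b,\qquad
\|\Pi\zeta(0)\|\ge\|\zeta(0)\|/j>0,
\]
with $E$ measurable. Put $w:=2j\|\Pi\zeta\|-\|\zeta-\Pi\zeta\|$, so that
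$w(0)\ge\|\zeta(0)\|$. While $w>0$, we have
$\|\zeta\|\le(2j+1)\|\Pi\zeta\|$. Since $(2j+1)^2\le10j^2$, almost
everywhere on that time interval
\[
\dot w\ge2j\Lambda\|\Pi\zeta\|-(2j+1)b\|\zeta\|
\ge(\Lambda-5jb)\,2j\|\Pi\zeta\|\ge(\Lambda-5jb)w .
\]
Thus $w$ stays positive, and
$\|\zeta(\tau)\|\ge w(\tau)/(2j)\ge3\|\zeta(0)\|$.

\emph{Step 2: perturbation.} Suppose that $\xi(0)=\zeta(0)$ and
\begin{equation}\label{eq:pert}
\|\dot\xi-(\Lambda\Pi+E)\xi\|\le\vartheta(t)\|\xi\|+2\epsilon_1,\qquad
\vartheta\ge0,\quad\int_0^\tau\vartheta\le\frac1C .
\end{equation}
Gr\"onwall's inequality gives
$\sup\|\xi\|\le\exp((\Lambda+b)\tau+1)(\|\xi(0)\|+2\epsilon_1\tau)$. By
variation of constants,
\[
\|\xi(\tau)-\zeta(\tau)\|\le\exp((\Lambda+b)\tau)
\Big(\frac{\sup\|\xi\|}{C}+2\epsilon_1\tau\Big)
\le\|\xi(0)\|+4C\epsilon_1\tau .
\]
Together with Step 1, this gives
\begin{equation}\label{eq:amp}
\|\xi(\tau)\|\ge2\|\xi(0)\|-4C\epsilon_1\tau .
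\end{equation}

\emph{Step 3: the field $\tilde f$.} List the distinct lines that carry
edges of $\mathcal E$. For the $i$th line, take the field
$\phi^i_\varsigma$ of Lemma~\ref{lem:ridge}, for an open segment containing
all the edges on that line. Put
\[
\tilde f:=f_0+\Lambda\sum_i\phi^i_\varsigma .
\]
An edge $x(t)=q+tv$ meets each of the other lines at most once. So, as
$\varsigma\to0$, the matrices
$D\tilde f(x(t))-Df_0(x(t))-\Lambda\Pi_v$ stay uniformly bounded and tend
to zero for all but finitely many $t$. By dominated convergence, we can fix
$\varsigma$ so that $\|\tilde f-f_0\|_\HH$ is as small as we wish and, on
every edge,
\[
\int_0^\tau\|D\tilde f(x)-Df_0(x)-\Lambda\Pi_v\|\,dt\le\frac1{2C}.
\]
The second derivatives of $\tilde f$ are bounded. Hence there is
$\rho_1\in(0,1/j)$ such that
\[
\|\tilde f(x+\xi)-\tilde f(x)-D\tilde f(x)\xi\|\le\frac{\|\xi\|}{2C\tau}
\qquad\text{for all $x$ and all }\|\xi\|\le\rho_1 .
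\]
Set
\[
\tilde L:=j+\|D\tilde f\|_\infty,\qquad
\rho:=\tfrac12\rho_1\exp(-\tilde L\tau),\qquad
\epsilon_1:=\frac{\rho}{4C\tau}.
\]

\emph{Step 4: a neighbourhood of $\tilde f$.} The fields $f$ with
$\|f-\tilde f\|_\infty\le\epsilon_1$ form a neighbourhood of $\tilde f$ in
$\HH$. Take such an $f$, and let $\xi$ satisfy~\eqref{eq:start}
and~\eqref{eq:incl} along an edge.

Suppose first that $\|\xi\|\le\rho_1$ throughout $[0,\tau]$.
By~\eqref{eq:incl}, we can write $\dot\xi-f(x+\xi)+f(x)=E_0(t)\xi$ with
$E_0$ measurable, of rank at most one, and $\|E_0\|\le j$. By Step 3,
\eqref{eq:pert} holds with $E:=E_0+Df_0(x)$. Then~\eqref{eq:amp} gives
$\|\xi(\tau)\|\ge2\rho-\rho=\rho$.

Suppose instead that $\|\xi\|$ exceeds $\rho_1$ at some time. If
$\|\xi(\tau)\|\ge\rho_1$, there is nothing to prove. Otherwise, let $t_1$
be the last time at which $\|\xi\|=\rho_1$. On $[t_1,\tau]$,
\eqref{eq:incl} applies and gives
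$\frac d{dt}\|\xi\|\ge-\tilde L\|\xi\|-2\epsilon_1$. Therefore
\[
\|\xi(\tau)\|\ge\rho_1\exp(-\tilde L\tau)-2\epsilon_1\tau\ge\rho .
\]
In both cases $\|\xi(\tau)\|\ge\rho$, so $f$ is
$(\mathcal E,j)$-repelling. \qed

\end{document}
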